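# The Regulation Function Determines the Global Convergence Rate of a Smoothing Algorithm for the $P_0$-NCP over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many smoothing Newton algorithms drive the smoothing parameter to zero through an equation $h(\mu)=0$. We determine how an increasing real-analytic $h$ affects the algorithm of Tang, Zhou and Fang for the Cartesian $P_0$-NCP over symmetric cones. In this algorithm the perturbation of the Newton equation decays at least geometrically. We assume that this perturbation is small, that $\mu_0<1/2$, and that the mapping and its Jacobian are Lipschitz continuous.

Under the regulation condition $h(\mu)\le\mu h'(\mu)$, the worst-case residual after $k$ iterations is $k^{-\Theta(1)}$ if $h'(0)=0$, is $(\ln k)^{-\Theta(1)}$ if $h'(0)>0$ and $h$ is nonlinear, and is $e^{-\Theta(\log^*k)}$ if $h$ is linear. The lower bounds hold on smooth problems with two variables and a unique solution. Consequently, no such $h$ gives both a polynomial global rate and superlinear local convergence.

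If the regulation condition fails in $(0,1/2)$, then for suitable parameters the algorithm reaches $\mu<0$ and diverges on a strongly monotone linear problem. This happens for $h(\mu)=\ln(1+\mu)$ with the published parameter values.

**Key words:** *symmetric cone complementarity problem, smoothing algorithm, regulation function, lower bound*

**Mathematics Subject Classification:** *90C33, 90C60, 65K05*

## 1 Introduction

Let $\mathcal J=\mathcal J_1\times\cdots\times\mathcal J_m$ be a product of simple Euclidean Jordan algebras, with unit $e$ and cone of squares $\mathcal K$. The $P_0$-NCP over $\mathcal K$ asks for $(x,y)$ with

$$x\in\mathcal K,\quad y\in\mathcal K,\quad y=F(x),\quad\langle x,y\rangle=0.\tag{1.1}$$

Here $F$ has the Cartesian $P_0$-property: whenever $x\ne x'$, some index $i$ satisfies $x_i\ne x_i'$ and $\langle x_i-x_i',F_i(x)-F_i(x')\rangle\ge0$.

Smoothing algorithms apply a damped Newton method to a smoothed form of (1.1), together with an equation $h(\mu)=0$ for the smoothing parameter. Qi, Sun and Zhou [8] take $h(\mu)=\mu$ and keep $\mu$ positive by perturbing the Newton equation. Jiang [4] and H.-D. Qi [7] use $h(\mu)=e^\mu-1$. Li and Wei [5] proved convergence for monotone problems with a general class of *regulation functions*, whose key property is

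$$h(\mu)\le\mu h'(\mu).\tag{1.2}$$

Tang, Zhou and Fang [10] asked whether (1.2) can be dropped. They proposed an algorithm for (1.1) with $h(\mu)=\ln(1+\mu)$ and stated that it converges globally and locally quadratically. They also suggested studying the weaker condition $h(\mu)\le c_1\mu h'(\mu)$.

The global convergence theorems just mentioned give no rate. A polynomial bound was recently obtained in [2] for a different, path-following smoothing method for conic programming. For Newton's method itself, Powell [6] showed that a line search can stall, and Cartis, Gould and Toint [1] constructed polynomially slow examples. We know of no result that relates the global rate of a smoothing algorithm to $h$.

In this paper we allow any increasing analytic $h$ in the algorithm of [10] and find four types of behavior. Below, $\log^*k$ is the number of times the logarithm must be applied to bring $k$ to at most $1$.

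| Type | Condition on $h$ | Example | Worst-case residual |
|---|---|---|---|
| I | (1.2), $h'(0)=0$ | $\mu^2$ | $k^{-\Theta(1)}$ |
| II | (1.2), $h'(0)>0$, nonlinear | $e^\mu-1$ | $(\ln k)^{-\Theta(1)}$ |
| III | linear | $\mu$ | $e^{-\Theta(\log^*k)}$ |
| IV | (1.2) fails in $(0,1/2)$ | $\ln(1+\mu)$ | need not tend to $0$ |

The upper bounds require Assumption 2.1, and their constants depend on the problem, the parameters and the starting point. The lower bounds hold for all parameters admitted in Section 3, for infinitely many $k$ in type I and for all large $k$ in types II and III. The last two use the fact that the perturbation in [10, (4.3)] shrinks geometrically even when the residual does not. For type II the perturbation may also be absent. Remark 5.5 shows that these two bounds can be avoided by tying the perturbation to the residual.

The failure in type IV occurs for suitable parameters, including those of the experiments in [10], and under either perturbation rule. It shows that [10, Theorems 4.6 and 5.3] do not hold as stated.

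Section 2 gives estimates for the smoothed system, and Section 3 describes the algorithm. Upper and lower bounds are proved in Sections 4 and 5. Section 6 treats non-regulation functions, and Section 7 concludes. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Some Preliminaries

We use the following facts from [3]. The operator $L_a:b\mapsto a\circ b$ is self-adjoint. It is positive semidefinite if $a\in\mathcal K$, and positive definite if $a\in\operatorname{int}\mathcal K$. If $a$ and $b$ share a Jordan frame, then $L_a$ and $L_b$ commute.

Throughout, $\rho=1-2\mu$ and $w=(x,y)$. The regularized CHKS function of [10] is

$$\phi(\mu,x,y)=x+y-Q(\mu,x-y),\qquad Q(\mu,d)=\sqrt{\rho^2d^2+4\mu^2e}.$$

It acts on each factor separately. Put $\Phi(\mu,w)=(F(x)-y,\ \phi(\mu,x,y))$.

**Assumption 2.1.** $F$ has the Cartesian $P_0$-property, and both $F$ and $DF$ are Lipschitz continuous on $\mathcal J$.

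**Lemma 2.2.** *Let $0<\mu\le1/2$. Then $Q(\mu,\cdot)$ is $\rho$-Lipschitz on each factor. The first and second derivatives of $Q$ are bounded by a polynomial in $1/\mu$ and $\|d\|$.*

*Proof.* Differentiating $Q^2=\rho^2d^2+4\mu^2e$ gives $D_dQ=\rho^2L_Q^{-1}L_d$. The operators $L_Q$ and $L_d$ commute, and $L_Q\pm\rho L_d$ are positive definite. Hence $\|D_dQ\|\le\rho$. Since $Q-2\mu e\in\mathcal K$, we have $\|L_Q^{-1}\|\le1/(2\mu)$. The second claim follows by differentiating the same identity once and twice in $(\mu,d)$. □

**Lemma 2.3.** *Under Assumption 2.1, for $0<\mu\le1/2$ and all $w,w'$,*

$$\|w-w'\|\le C\mu^{-m}\|\Phi(\mu,w)-\Phi(\mu,w')\|,$$

*where $C$ depends only on $m$ and the Lipschitz constant $L$ of $F$. In particular, $\|(D_w\Phi)^{-1}\|\le C\mu^{-m}$.*

*Proof.* Put $A=\|\Phi(\mu,w)-\Phi(\mu,w')\|$ and $G(u)=\phi(\mu,u,F(u)-F(x')+y')$. Since $\phi$ is $2$-Lipschitz in its last argument, $\|G(x)-G(x')\|\le3A$.

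Let $S$ be a nonempty subset of $\{i:x_i\ne x_i'\}$. Let $\tilde x$ agree with $x$ on $S$ and with $x'$ elsewhere. The Cartesian $P_0$-property gives $i\in S$ such that $a=x_i-x_i'$ and $b=F_i(\tilde x)-F_i(x')$ satisfy $\langle a,b\rangle\ge0$. Then

$$\|G_i(\tilde x)-G_i(x')\|\ge\|a+b\|-\rho\|a-b\|\ge2\mu\|a\|.$$

Also $\|G_i(\tilde x)-G_i(x)\|\le2L\|\tilde x-x\|$. Therefore

$$2\mu\|x_i-x_i'\|\le3A+2L\sum_{l\notin S}\|x_l-x_l'\|.$$

Start with the largest possible $S$, remove $i$, and repeat. After at most $m$ rounds we obtain $\|x-x'\|\le C\mu^{-m}A$. Finally, $\|y-y'\|\le L\|x-x'\|+A$. □

## 3 The Algorithm

Let $h$ be real analytic on a neighborhood of $[0,1/2]$, with $h(0)=0$ and $h'>0$ on $(0,1/2]$. Its Newton map

$$N(\mu)=\mu-h(\mu)/h'(\mu)$$

is analytic on $[0,1/2]$, and $N(0)=0$. If $h$ vanishes to order $q$ at $0$, then $N'(0)=1-1/q$. Condition (1.2), always understood on $[0,1/2]$, says that $N\ge0$. For small $\mu>0$ and some $s\ge2$, it follows that

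$$N(\mu)\ge\mu/3\ \ \text{(type I)},\qquad \mu^s\le N(\mu)\le C\mu^2\ \ \text{(type II)},\qquad N\equiv0\ \ \text{(type III)}.\tag{3.1}$$

For $z=(\mu,w)$ define $H(z)=(h(\mu),\Phi(\mu,w))$ and $\Psi=\|H\|^2$. We write $\Psi_k=\Psi(z^k)$.

**Algorithm 3.1.**

*Step 0.* Take $\sigma,\mu_0\in(0,1/2)$, $\delta\in(0,1)$, $0<\tau\le\theta\le1$, $\epsilon_0\ge0$, $\bar c>0$ and $\kappa\in[0,2]$. The value $\kappa=0$ is allowed only if $N>0$ on $(0,1/2]$. Take $\gamma\in(0,1/4]$ with

$$\mu_0(1+3\gamma)<1/2,\qquad4\mu_0\gamma\max h'\le1.\tag{3.2}$$

Choose $w^0$, and put $z^0=(\mu_0,w^0)$, $V_0=\Psi_0$, $\beta_{-1}=1$ and $k=0$.

*Step 1.* Put $\beta_k=\gamma\min\{1,\Psi_k,\beta_{k-1}\}$, $\ t_k=\kappa\mu_0\beta_k$ and $\sigma_k=\sigma(1-\kappa\mu_0\gamma h'(\mu_k))$.

*Step 2.* Solve $DH(z^k)\Delta z^k=-H(z^k)+(h'(\mu_k)t_k,0,0)$.

*Step 3.* Let $\alpha_k$ be the first $\alpha$ among $1,\delta,\delta^2,\dots$ for which

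$$\Psi(z^k+\alpha\Delta z^k)\le(1-2\sigma_k\alpha)(V_k+\epsilon_k).$$

Put $z^{k+1}=z^k+\alpha_k\Delta z^k$.

*Step 4.* If $\Psi_{k+1}<\bar c$, put $V_{k+1}=\Psi_{k+1}$ and $\epsilon_{k+1}=0$. Otherwise put $V_{k+1}=(1-\theta)V_k+\theta\Psi_{k+1}$ and $\epsilon_{k+1}=(1-\tau)\epsilon_k$. Increase $k$ and return to Step 1.

**Remark 3.2.** With $h(\mu)=\ln(1+\mu)$ and $\kappa=2$, this is [10, Algorithm 4.1]. Its additional test $(1+\alpha_k)\mu_k<1$ is automatic in all runs considered here, because $\mu_k<1/2$. The experiments in [10] use $\mu_0=10^{-2}$, $\gamma=10^{-4}$, $\sigma=0.2$ and $\delta=0.8$.

We record some properties of the line search that do not need (1.2); compare [10, Lemmas 4.5 and 5.2]. By (3.2), $\sigma/2\le\sigma_k\le\sigma$. Since $\tau\le\theta$, induction gives $\Psi_k\le V_k+\epsilon_k$. Since $\beta_k\le\gamma\|H(z^k)\|$,

$$D\Psi(z^k)\Delta z^k\le-2(\sigma_k/\sigma)\Psi_k.\tag{3.3}$$

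Thus Step 3 terminates whenever $H$ is $C^1$ near $z^k$, $DH(z^k)$ is invertible and $\Psi_k>0$.

As long as the second alternative of Step 4 is used,

$$V_{k+1}\le V_k+\theta\epsilon_k-\theta\sigma\alpha_kV_k.\tag{3.4}$$

Once $\Psi_k<\bar c$ for some $k\ge1$, the search is *monotone*: from then on,

$$\Psi_{k+1}\le(1-\sigma\alpha_k)\Psi_k.\tag{3.5}$$

Consequently every iterate satisfies

$$\Psi_k\le\Psi_0+\epsilon_0/\tau.\tag{3.6}$$

**Lemma 3.3.** *Under (1.2) and Assumption 2.1, Algorithm 3.1 generates an infinite sequence. All trial points have $0<\mu<1/2$, and*

$$t_k\le\mu_k/2,\qquad|\Delta\mu_k|\le\mu_k,\qquad\mu_{k+1}\ge\max\{(1-\alpha_k)\mu_k,\ N(\mu_k),\ t_k\}.$$

*Proof.* The first Newton equation gives

$$\mu_k+\alpha\Delta\mu_k=(1-\alpha)\mu_k+\alpha(N(\mu_k)+t_k).\tag{3.7}$$

We have $0\le N(\mu)<\mu$, $\ t_0\le\mu_0/2$, $\ t_{k+1}\le\gamma t_k$ and $\sum_kt_k\le3\gamma\mu_0$. Moreover $N(\mu_k)+t_k>0$, by the restriction on $\kappa$. The inequalities follow by induction from (3.7) and (3.2). Lemma 2.3 makes each $DH(z^k)$ invertible. □

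## 4 Convergence Properties of Algorithm 3.1

We first bound the step size in terms of the smoothing parameter.

**Lemma 4.1.** *Under (1.2) and Assumption 2.1, there is $p\ge1$ with $\alpha_k\ge\mu_k^p$ for all $k$. Moreover, $\sum_k\alpha_k=\infty$ and $H(z^k)\to0$.*

*Proof.* Since $\mu_k<1/2$, constants can be absorbed into powers of $1/\mu_k$. By (3.6) and Lemma 2.3 with $w'=0$, we have $\|w^k\|\le C\mu_k^{-m}$. Lemmas 2.2 and 2.3 then bound $\|\Delta z^k\|$ by a fixed power of $1/\mu_k$.

On the segment $z^k+\alpha\Delta z^k$, $0\le\alpha\le1/2$, we have $\mu\ge\mu_k/2$. Hence the Lipschitz constant of $D\Psi$ on this segment is also bounded by a fixed power of $1/\mu_k$. By (3.3), there is $p_1$ such that

$$\Psi(z^k+\alpha\Delta z^k)\le\Psi_k-2(\sigma_k/\sigma)\alpha\Psi_k+\alpha^2\mu_k^{-p_1}.$$

Thus the test in Step 3 holds whenever $\alpha\le\frac12\min\{1,\mu_k^{p_1}\Psi_k\}$. Since $\Psi_k\ge h(\mu_k)^2\ge c\mu_k^{2q}$, the first claim follows.

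If $\sum\alpha_k<\infty$, Lemma 3.3 gives $\inf\mu_k>0$, which contradicts $\alpha_k\ge\mu_k^p$. If the search never became monotone, we would have $V_k\ge\min\{\Psi_0,\bar c\}$ for all $k$, which contradicts (3.4). Now (3.5) gives $\Psi_k\to0$. □

Define $\ell(k)$ to be $\ln k$, $\ln\ln k$ or $\log^*k$ for $h$ of type I, II or III, respectively.

**Theorem 4.2.** *Under (1.2) and Assumption 2.1, every run satisfies*

$$\|H(z^k)\|\le Ce^{-c\ell(k)}\qquad(k\ge3)$$

*with $c,C$ independent of $k$. For type I, every run also satisfies $\mu_k\ge c3^{-k}$ and $\|H(z^k)\|\ge c3^{-qk}$.*

*Proof.* Choose $k_0$ so that, for $k\ge k_0$, the search is monotone and (3.1) applies to $\mu_k$. Let $k_{j+1}$ be the least index with $\sum_{k_j\le k<k_{j+1}}\alpha_k\ge1/2$, and put $M_j=2/\mu_{k_j}$. For $k_j\le k<k_{j+1}$, Lemma 3.3 gives $\mu_k\ge1/M_j$. By Lemma 4.1 and (3.5),

$$k_{j+1}-k_j\le M_j^p,\qquad\Psi_k\le\Psi_{k_0}e^{-\sigma j/2}\quad(k\ge k_j).\tag{4.1}$$

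For type I, $\mu_{k+1}\ge\mu_k/3$ when $k\ge k_0$. This proves the last assertion of the theorem. It also gives $M_{j+1}\le6M_j$, so $k_j\le C^{j+1}$.

For type II, $M_{j+1}\le2M_j^s$, so $k_j\le\exp(C^{j+1})$.

For type III, $\kappa>0$ and $\Psi_{k+1}\ge c\mu_{k+1}^2\ge ct_k^2$. Hence $\beta_{k+1}\ge c\beta_k^2$, and $\mu_{k+1}\ge t_k\ge\exp(-C2^k)$. Therefore $k_{j+1}\le\exp(C2^{k_j})$.

In each case $\ell(k_{j+1})\le Cj$ for large $j$, and (4.1) completes the proof. □

## 5 Lower Bounds

In this section (1.2) holds, $\mathcal K=\mathbb R^2_+$, and

$$F(x)=(g(x_1),\ x_2-f(x_1)),\qquad x^0=(1,1),\quad y^0=F(x^0).\tag{5.1}$$

The function $g$ is nondecreasing with a single zero $x_1^*>0$, and $f$ is positive and convex. Both are $C^\infty$, with bounded derivatives of every positive order.

To check the $P_0$-property, use index $1$ if $x_1\ne x_1'$ and index $2$ otherwise. Thus Assumption 2.1 holds. The unique solution is $x^*=(x_1^*,f(x_1^*))$. The graph of $f$ acts as a curved valley, as in Rosenbrock's example [9].

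A superscript $+$ denotes a trial point with step size $\alpha$. The component $v=x_2-f(x_1)-y_2$ of $H$ satisfies

$$v^+=(1-\alpha)v-T,\qquad T=\int_{x_1}^{x_1^+}(x_1^+-s)f''(s)\,ds\ge0.\tag{5.2}$$

Since $v=0$ initially, we always have $v\le0$. Hence

$$T\le\|H(z^+)\|,\qquad(v^+)^2\ge(1-2\alpha)v^2+T^2.\tag{5.3}$$

Put $d_i=x_i-y_i$ and $\psi(\mu,d)=(d-Q(\mu,d))/2$, so that $\phi_i=2y_i+2\psi(\mu,d_i)$. For $1\le d\le3$ and small $\mu>0$,

$$\psi=\mu d+O(\mu^2),\qquad\psi_d=\mu+O(\mu^2),\qquad\psi_\mu=d+O(\mu).$$

When $d_i\in[1,3]$ and $\mu$ is small, we therefore have $\phi_i=2y_i+O(\mu)$, and the Newton equations give

$$F_i(x)+(DF(x)\Delta x)_i=y_i+\Delta y_i=E_i-\lambda_i\Delta x_i.\tag{5.4}$$

Here $\lambda_i=\psi_d/(1-\psi_d)\in(0,2\mu]$ and

$$E_i=-\frac{\psi+\psi_dy_i+\psi_\mu\Delta\mu}{1-\psi_d}=-d_i(\mu+\Delta\mu)+O(\mu|y_i|+\mu^2).$$

In particular,

$$\Delta x_1=\frac{E_1-g(x_1)}{g'(x_1)+\lambda_1}.\tag{5.5}$$

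### 5.1 Functions of type I

**Theorem 5.1.** *Let $h$ be of type I. In (5.1), take $f(s)=\sqrt{1+s^2}$ and $g(s)=\operatorname{sgn}(s-2)e^{-1/|s-2|}$, with $g(2)=0$. Then $\|H(z^k)\|>k^{-6}$ for infinitely many $k$.*

*Proof.* We have $H(z^k)\to0$ and

$$\big|\phi_1-2\min\{(1-\mu)x_1+\mu y_1,\ \mu x_1+(1-\mu)y_1\}\big|\le2\mu.$$

Since $y_1^k-g(x_1^k)\to0$, the sign of $g$ forces $x_1^k\to2$ and $y_1^k\to0$.

Suppose that $\|H(z^k)\|\le k^{-6}$ for all large $k$. Since $f''(2)>0$, (5.3) gives $\alpha_k|\Delta x_1^k|=O(k^{-3})$. Hence $|x_1^k-2|=O(k^{-2})$, and both $g(x_1^k)$ and $g'(x_1^k)$ are $O(e^{-ck^2})$. By Theorem 4.2 they are $o(\mu_k)$.

Also $\mu_k+\Delta\mu_k\ge\mu_k/3$, so $E_1\le-\mu_k/2$ for large $k$. Now (5.5) gives $|\Delta x_1^k|\ge1/5$ for large $k$. Thus $\sum\alpha_k<\infty$, contradicting Lemma 4.1. □

### 5.2 Functions of types II and III

We take $g$ to be a staircase. Each stair forces a unit step, which reduces $\mu$ superlinearly but reduces $|g|$ only by a fixed factor. The smaller $\mu$ then slows the passage along the next flat part.

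Put $\zeta=\sqrt{1-\sigma}$ and $\eta=(1-\delta)\sqrt{1-2\sigma}/40$. Fix a nondecreasing $C^\infty$ function $\Gamma$ on $[0,10]$ with

$$\Gamma(u)=\begin{cases}-1,&0\le u\le4,\\ (u-9)/5,&5\le u\le9-10\eta,\\ -\eta,&9-\eta\le u\le10.\end{cases}$$

Fix also a $C^\infty$ function $B\ge0$, supported in $(0,7)$, with $B=4$ on $[1,6]$. For small $\omega>0$ and $j\ge1$, let

$$r_j=\omega\eta^{j-1},\quad b_j=2\omega\zeta^{j-1},\quad a_j=\omega/j^2,\quad\xi_1=2,\quad\xi_{j+1}=\xi_j+10a_j.$$

Then $r_j\le b_j$, and $\xi_\infty=\lim\xi_j\le2+20\omega$. For $0\le u\le10$ define

$$g(\xi_j+a_ju)=r_j\Gamma(u),\qquad f''(\xi_j+a_ju)=b_ja_j^{-2}B(u).$$

On $(-\infty,2]$, let $f=2$, and let $g$ be smooth and nondecreasing, with $g(s)=s-2$ for $s\le2-2\omega$ and $g=-\omega$ on $[2-\omega/2,2]$. On $[\xi_\infty,\infty)$, let $f''=0$ and $g(s)=e^{-1/(s-\xi_\infty)}$, with $g(\xi_\infty)=0$.

The numbers $r_j$ and $b_j$ decay faster than every power of $a_j$, so $g$ and $f$ are $C^\infty$. Also $0\le f'\le C\sum_jb_j/a_j$, and this bound does not depend on $\omega$. Denote the resulting map (5.1) by $F_\omega$.

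Given $\bar\chi>0$, call an iterate $z^k$ with $k\ge1$ *$j$-ready* if

$$x_1^k\le\xi_j,\qquad g(x_1^k)=-r_j,\qquad\|H(z^k)\|\le b_j,\qquad\mu_k\le\bar\chi r_j.$$

**Lemma 5.2.** *Let $h'(0)>0$. There are $\bar\chi\in(0,1)$ and $\omega_0,c>0$ such that the following holds for all $\omega\le\omega_0$ and $j\ge1$. If $z^k$ is $j$-ready and $\chi=\mu_k/r_j$, then there is $n\ge c\chi^{-1/4}$ for which:*

(i) *$\|H(z^i)\|\ge(1-\delta)r_j/10$ for $k\le i\le k+n$;*

(ii) *$z^{k+n+1}$ is $(j+1)$-ready, and $\chi'=\mu_{k+n+1}/r_{j+1}$ satisfies $\chi'\le\chi^{3/2}$;*

(iii) *if $h$ is linear, then $\chi'\le\exp(-c\chi^{-1/4})$.*

*Proof.* All constants in this proof are independent of $j$ and $\omega$, and we take $\bar\chi$ and $\omega_0$ sufficiently small. With $4\omega_0^2<\bar c$, the search is monotone from $z^k$ on. By (3.1), (3.7) and $t_i\le\mu_i/2$, the smoothing parameter does not increase either. Thus all later iterates satisfy $\|H\|\le b_j$ and $\mu\le\chi r_j$.

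Write $u=(x_1-\xi_j)/a_j$. Consider an iterate, from $z^k$ on, in the region

$$x_1\ge x_1^k,\qquad u\le8+\delta.\tag{5.6}$$

Note that $8+\delta\le9-10\eta$. In this region $(1-\delta)r_j/5\le-g\le r_j$, so $|y_1|\le2b_j$. Both $d_1=x_1-y_1$ and $d_2=f(x_1)+v$ equal $2+O(\omega)$. Hence (5.4) applies, $|y_2|\le Cb_j$ and $E_i=O(\mu)$. By (5.5), $\Delta x_1>0$. Since $|g|\le|g-y_1|+|\phi_1|/2+O(\mu)$, we also get

$$\|H\|\ge(1-\delta)r_j/10.\tag{5.7}$$

If $\alpha\Delta x_1\le1$, then the identity $(1+\lambda_2)\Delta x_2=E_2-v-y_2+f'\Delta x_1$ shows that $\alpha\Delta x_2=O(1)$. In that case (5.4) gives

$$y^+=(1-\alpha)y+O(\mu).\tag{5.8}$$

*The run leaves (5.6) by a unit step.* If an accepted step covers a subinterval of $[1,6]$ of length $l$ in the variable $u$, then $2b_jl^2\le T\le b_j$. Hence $l<1$. In particular, a step from $u<5$ ends at $u^+<6$.

For $5\le u\le8+\delta$, (5.5) gives $u+\Delta x_1/a_j=9+O(\chi)$. The unit trial point therefore has $u^+\in[9-\eta,9+\eta]$. If $5\le u\le7$ and $\alpha\le\delta$, then $u^+\le7+\delta(2+\eta)\le8+\delta$, so the run stays in (5.6).

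If $7\le u\le8+\delta$, then the unit trial point has $T=0$, $v^+=0$, $g(x_1^+)=-\eta r_j$ and, by (5.8), $y^+=O(\mu)$. Both $d_i^+$ are $2+O(\omega)$. Thus, by (5.7),

$$\|H(z^+)\|\le2\eta r_j\le\sqrt{1-2\sigma}\,\|H(z)\|,$$

and the unit step is accepted.

By (5.7) and Lemma 4.1, the run must leave (5.6). We have shown that it does so by a unit step ending in $[9-\eta,9+\eta]$. Let this step start at $z^{k+n}$. Then (i) holds. By (3.5), $z^{k+n+1}$ satisfies the first three conditions for being $(j+1)$-ready.

*The flat part takes many steps.* Consider an accepted step with both ends in $[1,4]$. There $g=-r_j$ and $g'=0$, so $\Delta x_1\ge1/(4\chi)$. Since $\alpha\Delta x_1\le1$, we have $\alpha\le4\chi$.

By (5.8), every component of $H$ other than $v$ changes by $O(\chi b_j)$. The sum of their squares therefore changes by $O(\chi b_j^2)$. Since $\Psi$ does not increase, (5.3) gives $T^2=O(\chi b_j^2)$. But $T=2b_j(u^+-u)^2$, so

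$$u^+-u=O(\chi^{1/4}).$$

The bound $l<1$ shows that the run visits both $[1,2]$ and $[3,4]$. Hence $n\ge c\chi^{-1/4}$.

*The new smoothing parameter.* By (3.7),

$$\mu_{k+n+1}=N(\mu_{k+n})+t_{k+n}\le C\mu_k^2+\gamma^n\mu_k.$$

For $\bar\chi\le\eta$ this gives $\chi'\le C\chi^2+\gamma^n$, and the first term is absent if $h$ is linear. Since $\gamma\le1/4$, both (ii) and (iii) follow for small $\bar\chi$. □

Next we choose $\omega$ so that the run enters the staircase.

**Lemma 5.3.** *Let $h'(0)>0$. For some $\omega\le\omega_0$, the run on $F_\omega$ has a $1$-ready iterate.*

*Proof.* First run the algorithm on $\hat F(x)=x-(2,2)$ from $x^0=(1,1)$, $y^0=\hat F(x^0)$. Every trial point satisfies $y=\hat F(x)$, and there

$$\phi_i=2\Big(y_i+1-\sqrt{(1-2\mu)^2+\mu^2}\Big).$$

This function is concave in $(\mu,y_i)$ and negative at the start. The Newton equation gives $\phi_i^+\le(1-\alpha)\phi_i\le0$. Hence every trial point satisfies

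$$x_i\le2-\mu.\tag{5.9}$$

At the unit trial point of iteration $k$, we have $\phi_i^+=O(\mu_k^2)$ and $\mu^+=N(\mu_k)+t_k=O(\Psi_k)$. Thus $\|H(z^+)\|=O(\Psi_k)$. By Lemma 4.1, unit steps are eventually always accepted, and $\|H(z^k)\|\to0$ quadratically. It follows that $\mu_{K+1}/\mu_K\to0$ along a subsequence of indices $K$. Take $K$ large in this subsequence.

Only finitely many trial points are rejected, and $\mu_k$ is eventually nonincreasing. So $z^0$ and all trial points of iterations $0,\dots,K-1$ have $\mu\ge\mu_K$. Put

$$\omega=\tfrac12\min\{1,\ h'(0)\sqrt{1-2\sigma}\}\,\mu_K.$$

By (5.9), these points lie in $\{x_1\le2-2\omega\}$, where $F_\omega$ and $\hat F$ agree together with their derivatives. The two runs therefore coincide up to $z^K$ and have the same unit trial point $z^+$ at iteration $K$.

At this point $\mu^+=o(\omega)$, $y^+=o(\omega)$ and $2-o(\omega)\le x_1^+\le2$. For $F_\omega$ we obtain $g(x_1^+)=-\omega$ and

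$$\|H(z^+)\|=\omega+o(\omega)\le2\omega\le\sqrt{1-2\sigma}\,h(\mu_K).$$

The last inequality uses $h(\mu)\ge h'(0)\mu$, which follows from (1.2). Hence $z^+$ is accepted and is $1$-ready. □

**Theorem 5.4.** *Let $h$ be of type II or III, and fix any parameters allowed in Step 0. There is a $C^\infty$ problem of the form (5.1), satisfying Assumption 2.1 and having a unique solution, such that*

$$\|H(z^k)\|\ge e^{-C\ell(k)}\qquad\text{for all large }k.$$

*Proof.* Lemmas 5.2 and 5.3 give $j$-ready iterates $z^{k_j}$ for all $j\ge1$. Put $\chi_j=\mu_{k_j}/r_j$. Then $k_{j+1}\ge c\chi_j^{-1/4}$ and $\ln(1/\chi_j)\ge c(3/2)^j$. Hence $j\le C\ln\ln k_j$ for large $j$.

For type III, two applications of Lemma 5.2(iii) give $1/\chi_{j+2}\ge\exp(1/\chi_j)$ for large $j$. Hence $j\le C\log^*k_j$.

In either case, for large $j$ and $k_j\le k<k_{j+1}$, Lemma 5.2(i) yields $\|H(z^k)\|\ge c\eta^j\ge e^{-C\ell(k)}$. □

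**Remark 5.5.** The rule for $\beta_k$ matters in Theorem 5.4. Let $h(\mu)=\mu$ or $e^\mu-1$, let $\kappa>0$, and use instead

$$\beta_k=\min\{\gamma,\gamma\Psi_k,\beta_{k-1}\},\tag{5.10}$$

which ties the perturbation to the residual in the spirit of [8]. Then (3.7) gives $t_k\le\mu_k\le\mu_0$, and the proof of Lemma 4.1 is unchanged. For large $k$ we now have $\mu_k\ge t_k\ge c\Psi_k$. Thus $\Psi_{k+1}\le\Psi_k-c\Psi_k^{p+1}$, and $\Psi_k=O(k^{-1/p})$.

## 6 Non-regulation Functions

Let $h$ be of type IV. Since $N$ is continuous and $N(0)=0$, there is $\mu_0\in(0,1/2)$ such that, for all small $\gamma$,

$$\mu_1:=N(\mu_0)+\kappa\mu_0\gamma\in(-1/2,0).\tag{6.1}$$

To let the algorithm continue at negative $\mu$, take any $C^1$ extension of $h$ to $[-1/2,1/2]$ with $h'>0$ away from $0$. The maximum in (3.2) is then taken over this interval, and trial points outside it are rejected.

For $h(\mu)=\ln(1+\mu)$ we use the same formula on the whole interval. With the parameters of [10], $\mu_1\approx-4.8\times10^{-5}$, so (6.1) holds.

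**Theorem 6.1.** *Suppose that (6.1) holds. There are a strongly monotone affine map $F$ on $\mathbb R^2$, a starting point and $\nu>0$ for which Algorithm 3.1, with $\mathcal K=\mathbb R^2_+$, generates an infinite sequence satisfying*

$$\mu_k<-\nu\quad(k\ge1),\qquad\inf_k\|H(z^k)\|>0,\qquad\|x^k\|\to\infty.$$

*The same holds with the rule (5.10).*

*Proof.* Put $\rho_i=1-2\mu_i$ for $i=0,1$, so that $0<\rho_0<1<\rho_1<2$. Choose $a\in(1/\rho_1,1)$ and $b>0$ with $a^2+b^2<1$. Define

$$\xi=\frac{\rho_1-\rho_0}{\rho_1+\rho_0},\qquad\lambda=\frac{b(\rho_1-\rho_0)}{1+\xi+a\rho_0-a\rho_1\xi},\qquad c_0=\lambda\xi(a\rho_1-1).$$

All three numbers are positive, since $a\rho_1\xi<2\xi<1+\xi$.

We use the coordinates $s=x+y$ and $d=x-y$. For large $R$, define the graph of $F$ by

$$d_1=R,\qquad d_2=as_2+b(s_1-\rho_1R)-c_0R.\tag{6.2}$$

The linear part of $s\mapsto d$ has norm less than $1$, and

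$$4\langle x-x',y-y'\rangle=\|s-s'\|^2-\|d-d'\|^2.$$

So (6.2) is the graph of a strongly monotone affine map, whose matrix does not depend on $R$. It contains the following points $(s_1,s_2,d_1,d_2)$:

$$Z_0=R(\rho_0,\lambda\rho_0,1,-\lambda),\qquad Z_1=R(\rho_1,\lambda\xi\rho_1,1,\lambda\xi).$$

*The first step.* Start from $Z_0$ with $s_1$ increased by $S=2+|h(\mu_1)|/\sqrt{1-2\sigma}$. For large $R$, we have $\Psi_0\ge(S-1)^2>1$, and $\Psi_0$ is bounded independently of $R$. Thus $\beta_0=\gamma$. The unit trial point has $\mu=\mu_1$ and is determined by (6.2) and

$$s_i^+=Q+Q_d\,(d_i^+-d_i^0)+Q_\mu\,(\mu_1-\mu_0),\qquad i=1,2,$$

where $Q$ and its derivatives are evaluated at $(\mu_0,d_i^0)$.

If $Q$ is replaced by $\rho|d|$, then $Z_1$ solves these equations exactly. This replacement changes $Q$ and $Q_\mu$ by $O(R^{-1})$, and $Q_d$ by $O(R^{-2})$. By Lemma 2.3, the unit trial point is $(\mu_1,Z_1+O(R^{-1}))$. Its merit value is $h(\mu_1)^2+O(R^{-2})<(1-2\sigma)\Psi_0$, so it is accepted.

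*The later steps.* By (3.6), all iterates satisfy $\|H\|\le W$, with $W$ independent of $R$. Suppose that an iterate satisfies (6.2) and

$$\mu_1\le\mu\le1/2,\qquad d_2\ge\lambda\xi R/2,\tag{6.3}$$

as $z^1$ does. Then $s_i\le\rho d_i+W+1$. Substituting this in (6.2) gives, for large $R$,

$$(a\rho-1)d_2\ge c_0R/2.\tag{6.4}$$

Hence $\mu<-\nu$, where $\nu=(1/a-1)/2$. On $[\mu_1,-\nu]$ we have $\Delta\mu\ge-h(\mu)/h'(\mu)\ge c_1$, with $c_1>0$ independent of $R$.

For $-1/2\le\mu<0$ and $d\ge1$, direct differentiation gives $Q_\mu\le-d$ and $Q_d\ge\rho-1/d$. By (6.4),

$$aQ_d(\mu,d_2)-1\ge(c_0R/2-1)/d_2>0.\tag{6.5}$$

The Newton equations reduce to $\Delta d_1=0$ and

$$\Delta s_1=-\phi_1+Q_\mu(\mu,R)\Delta\mu\le W-c_1R<0,$$

$$(aQ_d(\mu,d_2)-1)\Delta d_2=a(\phi_2-Q_\mu(\mu,d_2)\Delta\mu)-b\Delta s_1\ge a(c_1d_2-W)>0.$$

They have a unique solution, with $\Delta\mu>0$ and $\Delta d_2>0$. The line search terminates by (3.3), and the next iterate again satisfies (6.2) and (6.3). By induction, $\mu_k<-\nu$ and $\|H(z^k)\|\ge|h(-\nu)|$ for all $k\ge1$.

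Suppose finally that the increasing sequence $d_2^k$ is bounded. By (6.5), the iterates then lie in a compact set on which $DH$ is invertible and $\Psi>0$. Uniform continuity of $D\Psi$ near this set and (3.3) give $\inf\alpha_k>0$. This is impossible, because $\mu_{k+1}\ge\mu_k+c_1\alpha_k$. Hence $d_2^k\to\infty$, and so $\|x^k\|\to\infty$.

About $\beta_k$ we used only $\beta_0=\gamma$ and $0\le\beta_k\le\gamma\min\{1,\Psi_k\}$, so the proof also covers (5.10). □

**Remark 6.2.** One could instead read [10] as rejecting all trial points with $\mu\le0$. With the published parameters, the quadratic convergence stated in [10, Theorem 5.4] then fails on every problem.

Indeed, suppose that $0.19^k\mu_0\le\mu_k\le\mu_0$. Then

$$t_k\le2\cdot10^{-6-4k}<\mu_k^2/3\le-N(\mu_k).$$

By (3.7) the unit step is rejected, so $\alpha_k\le0.8$. Since $h(\mu_k)/h'(\mu_k)\le1.01\mu_k$, we get $0.19\mu_k\le\mu_{k+1}\le\mu_k$. By induction, $\mu_k\ge0.19^k\mu_0$ for all $k$.

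## 7 Conclusions

We have classified the increasing analytic functions $h$ by the worst-case behavior of Algorithm 3.1 under Assumption 2.1. The regulation condition (1.2) is necessary and sufficient for the residual to tend to zero for all problems, starting points and admitted parameters. In particular, it cannot be replaced in this algorithm by the weaker condition proposed in [10], which $\ln(1+\mu)$ satisfies.

Among analytic functions satisfying (1.2), every run has a polynomial rate exactly when $h'(0)=0$, and in that case no run converges superlinearly. Obtaining both properties therefore requires a change to the algorithm beyond the choice of $h$. The examples of Section 5 are not monotone, and we do not know whether the same lower bounds hold for monotone mappings.
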